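\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Kb}{\mathbf{K}}
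\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Wt}{\tilde{\mathbf{W}}}
\newcommand{\Ht}{\tilde{\mathbf{H}}}

\title{An Energy Proof of the Critical Step-Size\\ for a Distributed Least Squares Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Yang, George, Qin, Yi and Wu that
identifies all step-sizes for which gradient tracking solves a least squares problem over a
connected undirected network. We first write the iteration as a discrete damped oscillator,
whose mass matrix is positive definite exactly below the critical step-size. Convergence then
follows from one energy identity, with no spectral analysis of the iteration matrix. Next, at
and above the critical step-size, we exhibit a scalar observable that has no limit unless the
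initial estimate lies in a certain hyperplane. An example solved in closed form illustrates
the critical case.
\end{abstract}

\section{Introduction}\label{sec-intro}

When the equations of an over-determined linear system are held by different nodes of a
network, the least squares solution has to be found by exchanging messages between neighbors.
The task is a distributed optimization problem, and a standard method for it is gradient
tracking \citep{Xu15,Nedic17,Qu18}. The general analyses of this method give sufficient bounds
on the step-size. For least squares over undirected graphs, the main theorem of
\citet[Theorem~1]{Yang20} gives the exact answer: there is an explicit number $\bar\alpha$ such
that the method converges exponentially if and only if its step-size is less than $\bar\alpha$.

The proof of \citet{Yang20} is spectral. It rules out Jordan chains of the iteration matrix at
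the eigenvalue $1$, computes the limit from left and right eigenvectors, and locates the other
eigenvalues by the Jury criterion, with a separate argument for a degenerate case. We know of
no other proof of the theorem. Among related studies, \citet{Bin19} analyze reachability and
initialization for positive definite quadratic costs, \citet{Tian26} find optimal worst-case
rates over a class of strongly convex costs, and \citet{Wang26} certify step-sizes for a variant
of the method with scalar quadratic costs. These results assume strongly convex local costs and
do not give the threshold of an arbitrary least squares instance.

Our proof works directly with the iterates, and it has two parts.
\begin{itemize}
\item First, we prove sufficiency by showing that one explicit quadratic form is nonnegative
and nonincreasing. The limit is then read off from the recursion. This replaces the
semisimplicity lemma, the spectral decomposition and the Jury test with its case distinction.
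\item Second, we prove necessity by following one linear combination of two consecutive
iterates. This needs no block determinant, and it shows that convergence fails for almost every
initialization that the algorithm allows.
\end{itemize}

Several ingredients are borrowed. The energy is the classical one for three-level difference
schemes \citep{Samarskii70,Samarskii01}, a discrete counterpart of the Kelvin--Tait--Chetaev
argument in mechanics. The two-step form of gradient tracking and its conservation law are
standard; see \citet{Nedic17}. Our three coefficient matrices and their sign properties occur in
the Jury inequalities of \citet{Yang20}, and scalar versions occur in \citet{Tian26}. The
intermediate value argument that starts the necessity proof is also from \citet{Yang20}. Our
contribution is the observation that these matrices are a mass, a damping and a stiffness, and
that the resulting energy makes the spectral analysis unnecessary even though the stiffness is
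singular. Everything we use is proved below.

Section~\ref{sec-prob} sets up the problem, and Section~\ref{sec-conv} states the theorem.
Section~\ref{sec-ex} contains the example, and Section~\ref{sec-concl} concludes. The proofs
are in the appendices.

\section{Problem Formulation}\label{sec-prob}

Let $\Hb\in\R^{N\times m}$ have rows $\hb_1^\top,\dots,\hb_N^\top$, and let
$\zb=[z_1\ \dots\ z_N]^\top$. Node $i$ of a graph $\mathcal G$ on $\{1,\dots,N\}$ knows only
$\hb_i$ and $z_i$. Together, the nodes are to minimize $\frac12\|\zb-\Hb\yb\|^2$ over
$\yb\in\R^m$.

\begin{assumption}\label{ass-rank}
The columns of $\Hb$ are linearly independent.
\end{assumption}

The minimizer $\yb^\ast$ is then the unique solution of $\Hb^\top\Hb\yb=\Hb^\top\zb$. Stack the
local estimates $\xb_i\in\R^m$ into $\xb\in\R^{Nm}$. The cost
$F(\xb)=\frac12\sum_i(\hb_i^\top\xb_i-z_i)^2$ has gradient $\nabla F(\xb)=\Ht\xb-\zb_H$, where
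\[
\Ht=\diag(\hb_1\hb_1^\top,\dots,\hb_N\hb_N^\top),\qquad
\zb_H=[z_1\hb_1^\top\ \dots\ z_N\hb_N^\top]^\top .
\]
Vectors of the form $\one_N\otimes\cb$ with $\cb\in\R^m$ are called \emph{consensus vectors}.

\section{Convergence Results}\label{sec-conv}

The hypotheses on the network are those of \citet{Yang20}.

\begin{assumption}\label{ass-graph}
$\mathcal G$ is a connected undirected graph.
\end{assumption}

\begin{assumption}\label{ass-weights}
The weights form a symmetric matrix $\Wb\in\R^{N\times N}$ with $\Wb\one_N=\one_N$. The entry
$W_{ij}$ is positive if $i=j$ or $(i,j)$ is an edge, and is zero otherwise.
\end{assumption}

Write $\Wt=\Wb\otimes\Ib_m$ and $\Ib=\Ib_{Nm}$. The spectrum of $\Wt$ lies in $(-1,1]$, and its
fixed vectors are the consensus vectors (Lemma~\ref{lem-W} in Appendix~\ref{app-useful}). With
step-size $\alpha>0$, the algorithm is
\begin{subequations}\label{algo}
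\begin{align}
\xb(t+1)&=\Wt\xb(t)-\alpha\vb(t),\label{algo-x}\\
\vb(t+1)&=\Wt\vb(t)+\nabla F(\xb(t+1))-\nabla F(\xb(t)),\label{algo-v}
\end{align}
\end{subequations}
started from any $\xb(0)$ and from $\vb(0)=\nabla F(\xb(0))$.

Since the columns of $\Wb$ sum to one, summing \eqref{algo-v} over the nodes gives, by
induction, the conservation law
\begin{equation}\label{conserve}
\sum_{i=1}^N\vb_i(t)=\sum_{i=1}^N\hb_i\big(\hb_i^\top\xb_i(t)-z_i\big).
\end{equation}
Substituting $\alpha\vb(t)=\Wt\xb(t)-\xb(t+1)$ into \eqref{algo-v} gives the two-step recursion
\begin{equation}\label{rec}
\xb(t+2)+(\alpha\Ht-2\Wt)\,\xb(t+1)+(\Wt^2-\alpha\Ht)\,\xb(t)=\zero .
\end{equation}
We regard \eqref{rec} as an oscillator whose mass, damping and stiffness are the symmetric
matrices
\begin{equation}\label{ADK}
\Ab=(\Ib+\Wt)^2-2\alpha\Ht,\qquad
\Db=\Ib-\Wt^2+\alpha\Ht,\qquad
\Kb=(\Ib-\Wt)^2 .
\end{equation}
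The stiffness $\Kb$ is positive semidefinite, and its kernel consists of the consensus vectors.
The next lemma, proved in Appendix~\ref{app-signs}, gives the signs of the other two matrices in
terms of
\begin{equation}\label{critical}
\bar\alpha=\frac{1}{2\lambda_{\max}\big((\Ib+\Wt)^{-2}\Ht\big)} .
\end{equation}

\begin{lemma}\label{lem-signs}
Under Assumptions~\ref{ass-rank}--\ref{ass-weights}, $\Db$ is positive definite, and
$\lambda_{\min}(\Ab)$ has the same sign (positive, zero or negative) as $\bar\alpha-\alpha$.
\end{lemma}

We can now state the theorem. Its proof is in Appendix~\ref{app-main}.

\begin{theorem}\label{thm-main}
Under Assumptions~\ref{ass-rank}--\ref{ass-weights}, the condition $\alpha<\bar\alpha$ is
necessary and sufficient for exponential convergence of \eqref{algo} to the least squares
solution. More precisely:
\begin{enumerate}
\item[(i)] If $\alpha<\bar\alpha$, there are $C>0$ and $\rho\in(0,1)$ such that, for all
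$\xb(0)$ and all $t\ge0$,
\[
\|\xb(t)-\one_N\otimes\yb^\ast\|+\|\vb(t)\|\le C\big(1+\|\xb(0)\|\big)\rho^t .
\]
\item[(ii)] If $\alpha\ge\bar\alpha$, then for every $\xb(0)$ outside an affine hyperplane of
$\R^{Nm}$ the sequence $\xb(t)$ has no limit. For these $\xb(0)$ it is unbounded if
$\alpha>\bar\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}
The equivalence is Theorem~1 of \citet{Yang20}. Their necessity proof finds an eigenvalue
$\lambda\le-1$ of the iteration matrix. Because $\vb(0)$ is determined by $\xb(0)$, the allowed
initial states form only an $Nm$-dimensional affine subspace of $\R^{2Nm}$, so one must also know
that they excite the corresponding mode. The proof of (ii) includes this check, in the spirit of
the Popov--Belevitch--Hautus eigenvector test.
\end{remark}

\section{Numerical Example}\label{sec-ex}

The following example shows that the exceptional hyperplane in Theorem~\ref{thm-main}(ii) cannot
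be dropped.

\medskip\noindent\textbf{Example 1.}
Take $N=2$, $m=1$, $\Hb=[1\ \ 1]^\top$, $\zb=[1\ \ {-1}]^\top$ and $W_{ij}=\frac12$ for all
$i,j$. Then $\yb^\ast=0$ and $\bar\alpha=\frac12$. Let $\alpha=\frac12$, and put
$\sigma=x_1+x_2$ and $\delta=x_1-x_2$. By \eqref{algo-x} and \eqref{conserve},
$\sigma(t)=2^{-t}\sigma(0)$. By \eqref{rec}, $2\delta(t+2)+\delta(t+1)-\delta(t)=0$, and the
initialization gives $\delta(1)=1-\frac12\delta(0)$. Hence
\[
\delta(t)=\tfrac23\big(\delta(0)-1\big)(-1)^t+\tfrac13\big(\delta(0)+2\big)2^{-t}.
\]
The estimates converge to $\yb^\ast$ when $x_1(0)-x_2(0)=1$. From any other starting point they
approach an orbit of period two.

\section{Conclusions}\label{sec-concl}

We reproved the step-size theorem of \citet{Yang20} by an energy argument, which explains the
critical value as the point where the mass of an oscillator ceases to be positive definite. The
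argument relies on symmetric weights. It does not address the separate results of that paper on
directed graphs and on finite-time computation.

\appendix

\section{Useful Lemmas}\label{app-useful}

Both facts are standard, and we include their proofs for completeness.

\begin{lemma}\label{lem-W}
Under Assumptions~\ref{ass-graph} and~\ref{ass-weights}, the spectrum of $\Wb$ lies in $(-1,1]$,
and $\ker(\Ib_N-\Wb)$ is spanned by $\one_N$.
\end{lemma}

\begin{proof}
We have $\ub^\top(\Ib_N\pm\Wb)\ub=\frac12\sum_{i,j}W_{ij}(u_i\pm u_j)^2\ge0$. With the plus sign,
the sum vanishes only for $\ub=\zero$, as $W_{ii}>0$. With the minus sign, it vanishes exactly for
constant $\ub$, as $\mathcal G$ is connected.
\end{proof}

\begin{lemma}\label{lem-exp}
A solution of \eqref{rec} that tends to zero does so exponentially.
\end{lemma}

\begin{proof}
Let $\Tb$ be the linear map that advances a pair of consecutive terms by one step. The pairs
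$\xi$ with $\Tb^t\xi\to\zero$ form a $\Tb$-invariant subspace. The powers of the restriction of
$\Tb$ to this subspace tend to zero on a basis, so one of them has norm at most $\frac12$.
\end{proof}

\section{Proof of Lemma~\ref{lem-signs}}\label{app-signs}

The matrix $\Db$ is the sum of the positive semidefinite matrices $\Ib-\Wt^2$ and $\alpha\Ht$.
The quadratic form of the first vanishes only on consensus vectors $\one_N\otimes\cb$. There the
form of the second equals $\alpha\|\Hb\cb\|^2$, which is positive for $\cb\ne\zero$.

Next, $\Ab=(\Ib+\Wt)(\Ib-2\alpha\Sm)(\Ib+\Wt)$, where $\Sm=(\Ib+\Wt)^{-1}\Ht(\Ib+\Wt)^{-1}$ is
nonzero, positive semidefinite and similar to $(\Ib+\Wt)^{-2}\Ht$. Thus $0<\bar\alpha<\infty$,
and $\Ab$ is congruent to a matrix with smallest eigenvalue $1-\alpha/\bar\alpha$. \qed

\section{Proof of Theorem~\ref{thm-main}}\label{app-main}

\noindent\textbf{Sufficiency:}
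Let $\alpha<\bar\alpha$, so that $\Ab$ and $\Db$ are positive definite. Put
\[
\pb(t)=\xb(t+1)-\xb(t),\qquad \qb(t)=\xb(t+1)+\xb(t),\qquad \db(t)=\xb(t+2)-\xb(t).
\]
By \eqref{ADK},
\[
\Ab+2\Db+\Kb=4\Ib,\qquad 2(\Kb-\Ab)=4(\alpha\Ht-2\Wt),\qquad \Ab-2\Db+\Kb=4(\Wt^2-\alpha\Ht),
\]
so four times \eqref{rec} reads
\begin{equation}\label{osc}
\Ab\big(\pb(t+1)-\pb(t)\big)+2\Db\,\db(t)+\Kb\big(\qb(t+1)+\qb(t)\big)=\zero .
\end{equation}
Take the inner product with $\db(t)=\pb(t+1)+\pb(t)=\qb(t+1)-\qb(t)$. Since $\Ab$ and $\Kb$ are
symmetric, this gives
\begin{equation}\label{energy}
E(t+1)=E(t)-2\,\db(t)^\top\Db\,\db(t),\qquad\text{where}\quad
E(t)=\pb(t)^\top\Ab\,\pb(t)+\qb(t)^\top\Kb\,\qb(t).
\end{equation}
The energy $E(t)$ is nonnegative and nonincreasing, so its decrements tend to zero. Hence
$\db(t)\to\zero$. As $\db$ also solves \eqref{rec}, it decays exponentially by
Lemma~\ref{lem-exp}. Summing $\db(t)$ over even and over odd $t$ shows that $\xb(2k)$ and
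$\xb(2k+1)$ converge exponentially to some vectors $\ab$ and $\bb$.

Letting $t\to\infty$ in \eqref{osc} through even and through odd values gives
\[
\pm\Ab(\ab-\bb)+\Kb(\ab+\bb)=\zero ,
\]
so both terms vanish. Therefore $\ab=\bb=\one_N\otimes\yb$ for some $\yb\in\R^m$, and
$\vb(t)\to\zero$ exponentially by \eqref{algo-x}. In the limit, \eqref{conserve} becomes
$\Hb^\top(\Hb\yb-\zb)=\zero$, that is, $\yb=\yb^\ast$.

Finally, the trajectory is an affine function of $\xb(0)$. The exponential bounds for
$\xb(0)=\zero$ and for the $Nm$ standard basis vectors therefore give the uniform bound in (i).

\medskip\noindent\textbf{Necessity:}
Let $\alpha\ge\bar\alpha$. For real $\lambda$, consider the symmetric matrix
\[
\Qb(\lambda)=\lambda^2\Ib+\lambda(\alpha\Ht-2\Wt)+\Wt^2-\alpha\Ht .
\]
Its smallest eigenvalue is continuous in $\lambda$ and tends to $+\infty$ as
$\lambda\to-\infty$. At $\lambda=-1$ it is nonpositive by Lemma~\ref{lem-signs}, because
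$\Qb(-1)=\Ab$, and it is negative if $\alpha>\bar\alpha$. Hence $\Qb(\lambda)\wb=\zero$ for some
real $\wb\ne\zero$ and some $\lambda\le-1$, with $\lambda<-1$ if $\alpha>\bar\alpha$. Define
\[
s(t)=\wb^\top\big[\xb(t+1)+(\lambda\Ib+\alpha\Ht-2\Wt)\,\xb(t)\big].
\]
By \eqref{rec}, $s(t+1)-\lambda s(t)=-\wb^\top\Qb(\lambda)\xb(t)=0$. Since the initialization
gives $\xb(1)=(\Wt-\alpha\Ht)\xb(0)+\alpha\zb_H$, we obtain
\[
s(t)=\lambda^t s(0),\qquad s(0)=\wb^\top\big[(\lambda\Ib-\Wt)\,\xb(0)+\alpha\zb_H\big].
\]
The matrix $\lambda\Ib-\Wt$ is invertible because $\lambda\le-1$, so the equation $s(0)=0$
defines an affine hyperplane of initial estimates. For $\xb(0)$ outside it, $s(t)$ has no limit,
and it is unbounded if $\lambda<-1$. The same then holds for $\xb(t)$, which proves (ii). \qed

\end{document}
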